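\documentclass[11pt,a4paper,fleqn]{article}
\usepackage[margin=20mm]{geometry}
\usepackage{amsthm,amsmath,amssymb,hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\XX}{\mathbf{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eqd}{\stackrel{\mathrm{d}}=}
\newcommand{\de}{\,\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{\bf A dimension reduction for additive noise\\ and its sharp tail threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Markov product $(Y,Y')$ of a random vector $(\XX,Y)$ pairs the response with a conditionally independent copy and discards the predictors. It is known to recognize independence and perfect dependence. We determine for which tails it also recognizes the model between these extremes, $Y=f(\XX)+\eps$ with $\eps$ independent of $\XX$. For sub-Gaussian $Y$, with no assumption on $\XX$ or $f$, this model holds if and only if $(Y,Y')$ is distributed like a common signal plus two i.i.d.\ errors independent of it. In that case the Markov product determines the law of the conditional distribution of $Y$ given $\XX$. For regular weights $W$ of superlinear and at most quadratic growth, the equivalence holds throughout the class $\E\exp W(|Y|)<\infty$ if and only if $\int_1^\infty W(y)y^{-3}\de y=\infty$. For tails of order $\exp(-c|y|^\alpha)$, the number of conditionally independent copies needed to recognize additive noise is two for $\alpha\ge2$, three for $3/2<\alpha<2$, three or four for $1<\alpha\le3/2$, and four for $\alpha=1$. No finite number suffices for $\alpha<1$.
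\end{abstract}

\section{Introduction}

Several measures of directed dependence, including the coefficient of Azadkia and Chatterjee \cite{AC}, depend on a predictor vector $\XX=(X_1,\dots,X_p)$ and a real response $Y$ only through a bivariate distribution \cite{Fuchs}. This is the distribution of the \emph{Markov product} $(Y,Y')$, where $Y$ and $Y'$ are conditionally independent and identically distributed given $\XX$. It can be estimated from nearest neighbors in every dimension $p$. It is therefore natural to ask which properties of $(\XX,Y)$ survive the reduction. We consider three of them.
\begin{enumerate}
\item \emph{Independence} of $\XX$ and $Y$ is equivalent to independence of $Y$ and $Y'$.
\item \emph{Perfect dependence}, that is, $Y=f(\XX)$ almost surely for a measurable $f$, is equivalent to $Y=Y'$ almost surely.
\item The vector $(\XX,Y)$ has \emph{additive noise} if, for a measurable $f$,
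\begin{align}\label{AN}
 Y=f(\XX)+\eps\qquad\text{with $\eps$ independent of $\XX$.}
\end{align}
\end{enumerate}
The first two equivalences are proved by Fuchs and Limbach \cite{FL}, extending \cite{Fuchs}, along with translations of three further extreme types of dependence. They concern the two degenerate cases of \eqref{AN}, a constant signal and a constant noise. The model \eqref{AN} itself is the standard model of nonparametric regression. It is also used to decide causal direction \cite{Hoyer} and to interpret intermediate values of dependence measures \cite{AF}. The aim of this paper is to translate it into the Markov product.

One direction is clear. Under \eqref{AN} the Markov product has \emph{additive form}, meaning that
\begin{align}\label{AF}
 (Y,Y')\eqd(S+\eps,\,S+\eps')\qquad\text{for independent $S,\eps,\eps'$ with $\eps\eqd\eps'$.}
\end{align}
The converse is not to be expected at first sight. The law of $(Y,Y')$ is only the second moment of the random measure $\PP^{Y|\XX}$, whereas \eqref{AN} says that almost all values of this measure are translates of each other. Already the variance of $\Var(Y|\XX)$ is an expression in four copies of $Y$.

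The answer turns out to depend on the tails of $Y$. We call a random variable $Z$ \emph{nearly sub-Gaussian} if
\begin{align}\label{T}
 \int_1^\infty\frac{t}{\log\E e^{t|Z|}}\de t=\infty ,
\end{align}
where $t/\infty=0$ and $t/0=\infty$. Such a variable has all exponential moments, and bounded and sub-Gaussian variables satisfy \eqref{T}. We prove the following.
\begin{enumerate}
\item[(i)] If $Y$ is nearly sub-Gaussian, then \eqref{AN} and \eqref{AF} are equivalent. Both hold exactly when the mixed cumulants of $(Y,Y')$ form a Hankel matrix (Theorem \ref{Thm.Main}).
\item[(ii)] The integral test is sharp among regular tail classes (Theorem \ref{Thm.Sharp}). For instance, the equivalence holds for all responses with tails bounded by $\exp(-y^2/\log y)$. For each $\delta>0$ it fails for some response with tails bounded by $\exp(-y^2/\log^{1+\delta}y)$.
\item[(iii)] Beyond this threshold, three or four copies do the job as long as $Y$ has a finite exponential moment. For stretched exponential tails no finite number of copies does (Theorem \ref{Thm.Copies}).
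\end{enumerate}
Table \ref{Overview} collects the translations into the Markov product.

\begin{table}[b]
\centering\small
\caption{Additive noise models and their counterparts for the Markov product.}\label{Overview}
\begin{tabular}{|l|l|l|l|}
\hline
Random vector $(\XX,Y)$ & Markov product $(Y,Y')$ & Assumption & Reference\\
\hline\hline
Additive noise & Additive form & $Y$ nearly sub-Gaussian & Theorem \ref{Thm.Main}\\
\hline
Additive noise & Hankel mixed cumulants & $Y$ nearly sub-Gaussian & Theorem \ref{Thm.Main}\\
\hline
Additive noise with given & Additive form with & $S$ nearly sub-Gaussian, $\eps$ has & Theorem \ref{Thm.Lossless}\\
laws of signal and noise & the same laws & all exponential moments & \\
\hline
Gaussian signal and noise & Gaussian copula & $F_Y$ continuous & Corollary \ref{Cor.Gauss}\\
on the normal score scale & & & \\
\hline
\end{tabular}
\end{table}

The closest earlier results concern repeated measurements. Kotlarski's lemma \cite{Kotlarski} and its extensions \cite{EW,GLL} recover the laws of $S$ and $\eps$ from \eqref{AF}. They compare additive models with one another, while here the competing model is arbitrary. Without additivity, identification results typically use three measurements and injectivity conditions \cite{HS}. For finite mixtures with linearly independent components, four copies determine the mixture among all finite mixtures \cite{VS}. For Gaussian noise, the implication from \eqref{AF} to \eqref{AN} can also be deduced from Cram\'er's decomposition theorem and the extremality of Gaussians among positive, positive definite functions. The latter is a consequence of Hardy's uncertainty principle \cite{Hardy}; see \cite{JMR}. Our proof is likewise of Phragm\'en--Lindel\"of type, but it makes no use of the shape of the noise. The integral in \eqref{T} has the form of T\"acklind's uniqueness condition for the heat equation \cite{Tacklind}.

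Throughout, conditional expectations are computed from a regular conditional distribution, and $F_Y$ is the distribution function of $Y$. The letter $C$ denotes constants that may change from line to line. Standard facts on entire functions can be found in \cite{Boas}.

\section{Tails for which the Markov product characterizes additive noise}\label{Sec.Light}

We begin with a Liouville theorem, which is the source of the integral in \eqref{T}.

\begin{lemma}\label{Lem.Liouville}
Let $h:(0,\infty)\to(0,\infty)$ be nondecreasing with $\int_1^\infty\mathrm{d}x/h(x)=\infty$. Let $Q$ be an entire function with $|Q|\le1$ on the real and on the imaginary axis, and suppose that
\[
 |Q(x+iy)|\le\exp\big(|x|\,h(|x|)\big)\qquad\text{for all }x\ne0,\ y\in\R .
\]
Then $Q$ is constant.
\end{lemma}

\begin{proof}
By symmetry and Liouville's theorem it suffices to show that $u(x,y):=\log^+|Q(x+iy)|$ vanishes on the first quadrant. This function is continuous and subharmonic, vanishes on the axes, and is bounded on vertical strips. The maximum principle therefore applies on vertical half-strips, with the corners and the point at infinity as exceptional points \cite[Theorem 3.6.9]{Ransford}. Put
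\[
 b(x):=\sup_{y>0}\frac{u(x,y)}{y}.
\]
On $\{0<x<R,\,y>0\}$ the function $u$ lies below the harmonic function $Rh(R)\frac2\pi\arctan\frac{y}{R-x}$. Taking $R=2x$ gives
\begin{align}\label{L1}
 b(x)\le2h(2x).
\end{align}
Next let $0\le\eta\le R/4$, and read $\eta h(\eta)$ as $0$ if $\eta=0$. On $\{\eta<x<R,\,y>0\}$ the maximum principle gives
\[
 u(x,y)\le b(R)\,y\,\frac{x-\eta}{R-\eta}+\eta h(\eta)\,\frac2\pi\arctan\frac{y}{x-\eta}.
\]
At $x=R/2$ this yields $b(R/2)\le\frac12b(R)(1-\eta/R)+4\eta h(\eta)/R$. Hence
\begin{align}\label{L2}
 b(R/2)\le\frac{b(R)}2\Big(1-\frac{\eta}{2R}\Big)\qquad\text{if $\eta=0$ or $h(\eta)\le b(R)/16$.}
\end{align}

Suppose that $b(R_0)>0$ for some $R_0>0$. Put $R_n:=2^nR_0$ and $b_n:=b(R_n)$. By \eqref{L2} with $\eta=0$ we have $b_n\ge2b_{n-1}$. Thus
\[
 x_n:=\sup\{x>0:\ h(x)\le b_n/16\}\qquad(\sup\emptyset:=0)
\]
is nondecreasing and tends to infinity, and $x_n\le2R_n$ by \eqref{L1}. We may therefore apply \eqref{L2} with $R=R_n$ and $\eta=x_n/8$, which gives $2b_{n-1}/b_n\le1-x_n/(16R_n)$. Multiplying by $R_{n-1}/b_{n-1}$, we obtain
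\[
 \frac{x_n}{32\,b_{n-1}}\le\frac{R_{n-1}}{b_{n-1}}-\frac{R_n}{b_n}.
\]
Since $h>b_{n-1}/16$ on $(x_{n-1},\infty)$, it follows that
\[
 \int_{x_0}^\infty\frac{\mathrm{d}x}{h(x)}\le\sum_{n\ge1}\frac{16\,x_n}{b_{n-1}}\le\frac{512\,R_0}{b_0}<\infty ,
\]
contrary to the assumption on $h$.
\end{proof}

The next theorem shows that a factorization of the moment generating function of $(Y,Y')$ forces additive noise. Condition \eqref{T} is needed only for the signal.

\begin{theorem}[Lossless dimension reduction]\label{Thm.Lossless}
Let $S$ be nearly sub-Gaussian and write $A(z):=\E e^{zS}$. Suppose that the Markov product of $(\XX,Y)$ satisfies
\begin{align}\label{Fact}
 \E e^{sY+tY'}=A(s+t)B(s)B(t)\qquad\text{for all }s,t\in\R
\end{align}
with some function $B:\R\to(0,\infty)$. Then $(\XX,Y)$ has additive noise, with $f(\XX)\eqd S$ and with a noise whose moment generating function is $B$.

In particular, this applies if \eqref{AF} holds with a nearly sub-Gaussian $S$ and an $\eps$ that has all exponential moments. In that case $\PP^{Y|\XX}$ is distributed like the translate of $\PP^\eps$ by $S$.
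\end{theorem}

\begin{proof}
Equation \eqref{Fact} shows that $Y$ has all exponential moments, that $B(0)=1$, and that $B(t)=\E e^{tY}/A(t)$ is real analytic. Hence
\[
 q(t):=\frac{\E(e^{tY}\,|\,\XX)}{B(t)},\qquad t\in\R,
\]
is almost surely positive and real analytic, with $q(0)=1$. We show that $q$ is an exponential function.

\emph{Step 1: $q$ is entire.} Each $Z_n:=q^{(n)}(0)$ is a real linear combination of conditional moments of $Y$. Moreover, $\E\big(\E(Y^j|\XX)\,\E(Y^k|\XX)\big)=\E(Y^jY'^k)$. Leibniz' rule and \eqref{Fact} therefore give
\[
 \E(Z_jZ_k)=\partial_s^j\partial_t^k\,\frac{\E e^{sY+tY'}}{B(s)B(t)}\Big|_{s=t=0}=\E S^{j+k}.
\]
For $r>0$ we have $\E S^{2n}\le(2n)!\,(4r)^{-2n}\,\E e^{4r|S|}$, and $(2n)!\le4^n(n!)^2$. Thus $\|Z_n\|_2\,r^n/n!\le2^{-n}(\E e^{4r|S|})^{1/2}$. Consequently $\sum_nZ_nz^n/n!$ is almost surely entire. By real analyticity it agrees with $q$ on all of $\R$, and we denote it by $q$ as well. Summing the series gives
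\begin{align}\label{qBounds}
 \E\sup_{|z|\le r}|q(z)|^2\le4\,\E e^{4r|S|},\qquad
 \E\big(q(z)q(z')\big)=A(z+z'),\qquad q(\bar z)=\overline{q(z)} .
\end{align}
So far we have used only that $S$ has all exponential moments.

\emph{Step 2: $q(z)q(-z)=1$.} For an event $D\in\sigma(\XX)$ consider
\[
 Q_D(z):=\E\big(\mathbf 1_D\,q(z)q(-z)\big).
\]
By \eqref{qBounds} this function is entire and $Q_D+Q_{D^c}=A(0)=1$. The product $q(z)q(-z)$ is positive on the real axis and equals $|q(z)|^2$ on the imaginary axis. Hence $0\le Q_D\le1$ on both axes. The Cauchy--Schwarz inequality and \eqref{qBounds} give
\[
 |Q_D(x+iy)|\le\big(A(2x)A(-2x)\big)^{1/2}\le\E e^{2|x||S|}.
\]
The function $h(x):=1+x^{-1}\log\E e^{2x|S|}$ is nondecreasing by convexity, and $\int_1^\infty\mathrm{d}x/h(x)=\infty$ by \eqref{T}. Lemma \ref{Lem.Liouville} shows that $Q_D\equiv Q_D(0)=\PP(D)$. Since $D$ is arbitrary, $q(z)q(-z)=1$ almost surely for each $z$. By continuity, this holds almost surely for all $z$ at once.

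\emph{Step 3: $q$ is an exponential.} By Step 2, $q=e^P$ for an odd entire function $P$. By \eqref{T} there are radii $r_k\ge k$ with $\log\E e^{4r_k|S|}\le r_k^{5/2}$. Markov's inequality and \eqref{qBounds} give
\[
 \PP\Big(\sup_{|z|\le r_k}\re P(z)>r_k^{5/2}\Big)\le4\exp\big(-r_k^{5/2}\big).
\]
By the Borel--Cantelli lemma and the Borel--Carath\'eodory inequality, $P$ is almost surely a polynomial of degree at most two. As it is odd, $P(z)=f(\XX)z$ with $f(\XX):=Z_1$. This means that, almost surely,
\[
 \E\big(e^{t(Y-f(\XX))}\,\big|\,\XX\big)=B(t)\qquad\text{for all }t\in\R .
\]
So $Y-f(\XX)$ is independent of $\XX$ and has moment generating function $B$. Finally, $\E e^{tf(\XX)}=\E q(t)=A(t)$.
\end{proof}

We can now state the translation without reference to the latent variables in \eqref{AF}. Let $\kappa_{j,k}$ be the joint cumulant of $j$ entries $Y$ and $k$ entries $Y'$, and let $\chi$ be the characteristic function of $(Y,Y')$. With $\gamma$ the standard Gaussian measure on $\R^3$, define
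\[
 \Gamma(Y|\XX):=\int_{\R^3}\big|\chi(r,s)\chi(r+s,t)\chi(s+t,0)-\chi(r,s+t)\chi(s,t)\chi(r+s,0)\big|^2\de\gamma(r,s,t).
\]

\begin{theorem}[Characterizing additive noise]\label{Thm.Main}
Let $\XX$ be any random vector and let $Y$ be nearly sub-Gaussian. The following are equivalent:
\begin{enumerate}
\item[(a)] $(\XX,Y)$ has additive noise.
\item[(b)] $(Y,Y')$ has additive form.
\item[(c)] $\Gamma(Y|\XX)=0$.
\item[(d)] For $j,k\ge1$, the cumulant $\kappa_{j,k}$ depends only on $j+k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (a) implies (b). Under (b) we have $\chi(s,t)=\chi_S(s+t)\chi_\eps(s)\chi_\eps(t)$, where $\chi_S$ and $\chi_\eps$ are the characteristic functions of $S$ and $\eps$. The two products in the definition of $\Gamma$ then consist of the same nine factors, which gives (c).

Under (c) the two products agree everywhere by continuity. Near the origin we take logarithms and apply $\partial_r\partial_t$. This gives $(\partial_1\partial_2\log\chi)(r+s,t)=(\partial_1\partial_2\log\chi)(r,s+t)$. So $\partial_1\partial_2\log\chi$ depends locally only on the sum of its arguments, and comparing Taylor coefficients gives (d).

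Now assume (d). The function $L(s,t):=\log\E e^{sY+tY'}$ is symmetric and real analytic on $\R^2$. By (d), $\partial_1\partial_2L(s,t)=\partial_1\partial_2L(s+t,0)$ near the origin, hence everywhere. Define
\[
 \log A(t):=\int_0^t\partial_2L(v,0)\de v,\qquad\log B(t):=L(t,0)-\log A(t).
\]
The function $L(s,t)-\log A(s+t)$ is symmetric, vanishes at the origin and has zero mixed derivative. Therefore \eqref{Fact} holds. The kernel $\E e^{sY+tY'}=\E\big(\E(e^{sY}|\XX)\,\E(e^{tY}|\XX)\big)$ is positive semidefinite, and hence so is $A(s+t)$. A continuous function on $\R$ with this property is the two-sided Laplace transform of a positive measure, by the Bernstein--Widder theorem \cite[Chapter VI]{Widder}. Since $A(0)=1$, we have $A(t)=\E e^{tS}$ for some random variable $S$.

It remains to bound $A$. By exchangeability of $(Y,Y')$,
\[
 (\log B)'(v)=\frac{\E\big((Y-Y')e^{vY}\big)}{\E e^{vY}}=\frac{\E\big((Y-Y')(e^{vY}-e^{vY'})\big)}{2\,\E e^{vY}},
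\]
which is nonnegative for $v\ge0$ and nonpositive for $v\le0$. Thus $B\ge1$ and $A(t)\le\E e^{tY}$ for all $t$. It follows that $\E e^{t|S|}\le2\,\E e^{t|Y|}$ for $t>0$, so $S$ is nearly sub-Gaussian. Theorem \ref{Thm.Lossless} gives (a).
\end{proof}

By dominated convergence, $\Gamma$ is a weakly continuous function of the law of $(Y,Y')$. Any estimator of this law that converges weakly almost surely, such as the nearest neighbor estimator in the setting of \cite{Fuchs}, thus yields a strongly consistent estimator of $\Gamma$. No regression function has to be fitted.

Transforming the response gives statements about the copula of the Markov product. We record the Gaussian case, with $\Phi$ the standard normal distribution function. It is a converse to the fact that Gaussian models have Gaussian Markov products \cite{Fuchs}.

\begin{corollary}[Characterizing Gaussian dependence]\label{Cor.Gauss}
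Let $F_Y$ be continuous and $r\in[0,1]$. The following are equivalent:
\begin{enumerate}
\item[(a)] $\Phi^{-1}(F_Y(Y))=f(\XX)+\eps$, where $f(\XX)\sim N(0,r)$ and $\eps\sim N(0,1-r)$ is independent of $\XX$.
\item[(b)] $(Y,Y')$ has the Gaussian copula with parameter $r$.
\end{enumerate}
\end{corollary}

\begin{proof}
Statement (b) says that the Markov product of $(\XX,\Phi^{-1}(F_Y(Y)))$ satisfies \eqref{AF} with $S\sim N(0,r)$ and $\eps\sim N(0,1-r)$. This follows from (a), and it implies (a) by Theorem \ref{Thm.Lossless}.
\end{proof}

For log-concave noise, the moment condition on $\eps$ in Theorem \ref{Thm.Lossless} is also necessary. It separates normal and uniform noise from logistic, Laplace, Gumbel and exponential noise.

\begin{corollary}[Characterizing lossless reduction for log-concave noise]\label{Cor.LC}
Let $S$ be nondegenerate and nearly sub-Gaussian, and let $\eps$ have a log-concave density $g$. The following are equivalent:
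\begin{enumerate}
\item[(a)] $\eps$ has all exponential moments.
\item[(b)] Every $(\XX,Y)$ whose Markov product satisfies \eqref{AF} with these $S$ and $\eps$ has additive noise.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem \ref{Thm.Lossless}, (a) implies (b). Suppose that (a) fails. After a reflection, $\E e^{t\eps}=\infty$ for some $t>0$. The log-concave function $e^{ty}g(y)$ is then nondecreasing, since otherwise it would be integrable.

Let $S_1\le S_2$ be the order statistics of two independent copies of $S$, and put $\eta:=e^{-t(S_2-S_1)}$. Then $\eta\,g(y-S_2)\le g(y-S_1)$ for all $y$. Given $(S_1,S_2)$, let $U$ take the two values $-\eta$ and $\frac12+\frac1{2+4\eta}$ and have mean $\frac12$. Its conditional variance is $\frac14$. Put $\XX:=(S_1,S_2,U)$ and give $Y$ the conditional density
\[
 (1-U)\,g(y-S_1)+U\,g(y-S_2)\ \ge0 .
\]
Given $(S_1,S_2)$, the variables $U^2$, $(1-U)^2$ and $U(1-U)$ have means $\frac12$, $\frac12$ and $0$. Hence $(Y,Y')$ has density $\E\big(g(y-S)g(y'-S)\big)$, which is \eqref{AF}. However, $\Var(Y|\XX)=\Var(\eps)+U(1-U)(S_2-S_1)^2$ lies on either side of $\Var(\eps)$ with positive probability. So (b) fails.
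\end{proof}

\section{Tails for which the Markov product does not characterize additive noise}\label{Sec.Sharp}

The counterexamples in Corollary \ref{Cor.LC} rely on an exponential tail. We now show that the characterization breaks down as soon as the integral test fails. By a \emph{tail weight} we mean a function $W(y)=y\,w(y)$, where $w$ is an increasing homeomorphism of $[0,\infty)$ and $w(y)/y$ is nonincreasing. Examples are $y^\alpha$ for $1<\alpha\le2$ and $y^2/\log^a(e^a+y)$ for $a>0$.

\begin{theorem}[Characterizing the admissible tails]\label{Thm.Sharp}
For a tail weight $W$ the following are equivalent:
\begin{enumerate}
\item[(a)] $\int_1^\infty W(y)\,y^{-3}\de y=\infty$.
\item[(b)] Every $(\XX,Y)$ with $\E e^{W(|Y|)}<\infty$ whose Markov product has additive form has additive noise.
\end{enumerate}
If the integral converges, there is a counterexample to (b) with $p=1$ in which the variables $S$ and $\eps$ of \eqref{AF} have positive, even, real analytic densities.
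\end{theorem}

The idea of the construction is as follows. The density of a Markov product in additive form is a Gram kernel $\int g_y\,g_{y'}\de x$. Such a kernel is unchanged by an isometry of $L^2$, so we look for a nontrivial isometry that keeps all the functions $g_y$ positive. We build it from Fourier multipliers that are entire functions of the squared frequency. This takes three lemmas. The first is the classical construction of Ingham \cite{Ingham}.

\begin{lemma}\label{Lem.Ingham}
Let $\omega$ be an increasing homeomorphism of $[0,\infty)$ with $\int_1^\infty\omega(v)v^{-2}\de v<\infty$. There is an even entire function $F\not\equiv0$, real on $\R$, with $|F(z)|\le\exp(|\im z|-\omega(|z|))$ for all $z\in\C$.
\end{lemma}

\begin{proof}
With $v_k:=\omega^{-1}(k)$ we have $\sum_{k\ge1}1/v_k=\int_0^\infty\lfloor\omega(v)\rfloor v^{-2}\de v<\infty$. Choose $k_0\ge1$ with $\sum_{k\ge k_0}e/v_k\le1$ and put
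\[
 F(z):=e^{-k_0}\prod_{k\ge k_0}\frac{\sin(ez/v_k)}{ez/v_k}.
\]
The bound follows from $|\zeta^{-1}\sin\zeta|\le e^{|\im\zeta|}\min\{1,1/|\zeta|\}$, because at least $\omega(|z|)-k_0$ indices $k\ge k_0$ satisfy $v_k\le|z|$.
\end{proof}

We say that an entire function $g$, positive on $\R$, is \emph{controlled by} $\rho:[0,\infty)\to[0,\infty)$ if
\begin{align}\label{Control}
 \big|g(x+\zeta)\,e^{-\zeta g'(x)/g(x)}\big|\le g(x)\,e^{\rho(|\zeta|)}\qquad\text{for all }x\in\R,\ \zeta\in\C .
\end{align}
Real translations and reflections preserve the control. A product is controlled by the sum of the controls of its factors.

\begin{lemma}\label{Lem.Density}
Let $W$ be a tail weight with $\int_1^\infty W(y)y^{-3}\de y<\infty$, and put $V(y):=W(2y)+y^{3/2}$. There are an even entire function $\varphi$, positive on $\R$, and an increasing homeomorphism $\rho$ of $[0,\infty)$ such that
\begin{enumerate}
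\item[(i)] $\varphi(x)\le e^{-V(|x|)}$ for real $|x|\ge1$, and $\varphi$ is controlled by $\rho/2$;
\item[(ii)] $\int_1^\infty\rho(r)r^{-3}\de r<\infty$, $\rho(r)=o(r^2)$ as $r\to\infty$, and $\liminf_{r\to\infty}\rho(r)/r>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\psi(z):=6(z-\sin z)/z^3$, the characteristic function of the density $\frac32(1-|t|)^2$ on $[-1,1]$. For some $c>0$, all real $x$ and all complex $z$,
\[
 \frac{c}{1+x^2}\le\psi(x)\le e^{-c\min\{x^2,1\}},\qquad|\psi(z)|\le\frac{Ce^{|\im z|}}{1+|z|^2}.
\]
Hence $|\psi(x+\zeta)|\le C\psi(x)e^{2|\zeta|}$, and $\psi'/\psi$ is bounded on $\R$ by Cauchy's estimate. The function
\[
 G(\zeta):=\psi(x+\zeta)\,e^{-\zeta\psi'(x)/\psi(x)}/\psi(x)
\]
thus satisfies $G(0)=1$, $G'(0)=0$ and $|G(\zeta)|\le Ce^{C|\zeta|}$, uniformly in $x$. It follows that $\psi$ is controlled by $C_0\min\{r^2,r\}$ for some $C_0>0$.

The sequence $d_j:=4^{-j}V(2^j)$, $j\ge0$, is strictly decreasing, and it is summable by the assumption on $W$. For $j\ge1$ put $N_j:=\lceil c^{-1}4^j(d_{j-1}-d_j)\rceil\ge1$. Since $\sum_{j\ge1}j(d_{j-1}-d_j)=\sum_{j\ge0}d_j$, we have $\sum_jjN_j4^{-j}<\infty$. Define
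\[
 \varphi(z):=\prod_{j\ge1}\psi(2^{-j}z)^{N_j},\qquad
 \rho(r):=2C_0\sum_{j\ge1}N_j\min\{4^{-j}r^2,\,2^{-j}r\}.
\]
The product converges locally uniformly, is positive on $\R$, and is controlled by $\rho/2$. For $2^k\le|x|\le2^{k+1}$ with $k\ge0$,
\[
 -\log\varphi(x)\ge c\,x^2\sum_{j>k}N_j4^{-j}\ge x^2d_k\ge V(|x|).
\]
This proves (i). The integral in (ii) equals $2C_0\sum_jN_j4^{-j}(j\log2+1)$, which is finite. Dominated convergence gives $\rho(r)=o(r^2)$, and the term $j=1$ gives the last assertion.
\end{proof}

With $\hat g(\tau):=\int e^{-i\tau x}g(x)\de x$, we write $H(\partial)g(x):=\frac1{2\pi}\int H(i\tau)\hat g(\tau)e^{i\tau x}\de\tau$. The following pointwise bound is the main step. Its constant does not depend on the logarithmic slope of $g$.

\begin{lemma}\label{Lem.Multiplier}
Let $\rho$ be as in Lemma \ref{Lem.Density}, and let $H$ be entire with
\begin{align}\label{HBound}
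 |H(z)|\le\exp\big(2|\im(z^2)|-\rho(200|z|)\big),\qquad z\in\C .
\end{align}
Let $g$ be controlled by $\rho$, integrable on $\R$, and vanishing at $\pm\infty$. Then
\[
 |H(\partial)g|\le C_\rho\,g\ \text{ on }\R,\qquad\text{where }C_\rho:=\sum_{n\ge0}2^{-n}e^{\rho(100\sqrt n)}<\infty .
\]
\end{lemma}

\begin{proof}
The constant is finite because $\rho(r)=o(r^2)$. By \eqref{Control}, $|g(x+iv)|\le g(x)e^{\rho(|v|)}$. Shifting the contour gives $|\hat g(\tau)|\le\|g\|_1e^{\rho(v)-v|\tau|}$ for all $v>0$, so $\hat g$ decays faster than every Gaussian.

Fix $x\in\R$, put $\lambda:=g'(x)/g(x)$, and write $g(x+\zeta)e^{-\lambda\zeta}=g(x)\sum_nc_n\zeta^n$. Then $(\partial-\lambda)^ng(x)=n!\,c_n\,g(x)$, and \eqref{Control} gives
\begin{align}\label{cBound}
 |c_n|\le R^{-n}e^{\rho(R)}\qquad\text{for every }R>0 .
\end{align}
Expand $H(i\tau)$ in powers of $i\tau-\lambda$. By \eqref{HBound} the series of absolute values is $O(e^{C\tau^2})$, so we may integrate term by term. This gives
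\[
 H(\partial)g(x)=g(x)\sum_{n\ge0}H^{(n)}(\lambda)\,c_n .
\]
The term $n=0$ has modulus at most one. For $n\ge1$ put $L:=\max\{|\lambda|,\sqrt n\}$ and $r:=n/(2L)\le L/2$. On the circle $|z-\lambda|=r$ we have $2|\im(z^2)|\le4(|\lambda|+r)r\le3n$. Let $\ell$ be the minimum of $|z|$ on this circle. Cauchy's estimate gives
\[
 |H^{(n)}(\lambda)|\le n!\,r^{-n}e^{3n-\rho(200\ell)}\le(50L)^n\,e^{-\rho(200\ell)}.
\]
Together with \eqref{cBound} for $R=100L$, this yields
\[
 |H^{(n)}(\lambda)\,c_n|\le2^{-n}\exp\big(\rho(100L)-\rho(200\ell)\big).
\]
If $n\le\lambda^2$, then $L=|\lambda|$ and $\ell\ge L/2$, so the right side is at most $2^{-n}$. Otherwise $L=\sqrt n$, and it is at most $2^{-n}e^{\rho(100\sqrt n)}$. Summing over $n$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm.Sharp}]
Assume (a) and let $\E e^{W(|Y|)}<\infty$. For $t,y\ge0$ we have $ty\le t\,w^{-1}(t)+W(y)$. Hence $\log\E e^{t|Y|}\le Ct\,w^{-1}(t)$ for $t\ge1$. By Fubini's theorem,
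\[
 \int_{w(1)}^\infty\frac{\mathrm{d}t}{w^{-1}(t)}=\int_1^\infty\frac{w(y)-w(1)}{y^2}\de y=\infty .
\]
So $Y$ is nearly sub-Gaussian, and Theorem \ref{Thm.Main} gives (b).

Now assume that the integral in (a) converges, and take $\varphi$ and $\rho$ from Lemma \ref{Lem.Density}.

\emph{Step 1: the additive form.} Let $S$ and $\eps$ be independent, with densities proportional to $\varphi^2$ and $\varphi$. Both have all exponential moments. Since $W(|S+\eps|)\le W(2|S|)+W(2|\eps|)$, we also have $\E e^{W(|S+\eps|)}<\infty$. The density of $(S+\eps,S+\eps')$ at $(y,y')$ is proportional to
\begin{align}\label{Gram}
 \int_\R g_y(x)\,g_{y'}(x)\de x,\qquad g_y(x):=\varphi(x)\varphi(y-x).
\end{align}
Each $g_y$ is controlled by $\rho$, is integrable and vanishes at $\pm\infty$.

\emph{Step 2: the isometry.} Take $F$ from Lemma \ref{Lem.Ingham} with $\omega(v):=\rho(200\sqrt v)$. This is permitted because $\int_1^\infty\rho(r)r^{-3}\de r<\infty$. Put $\delta:=1/(10C_\rho)$. We use Akhiezer's factorization theorem \cite[Theorem 7.5.1]{Boas}: an entire function of exponential type at most $2$ that is bounded and nonnegative on $\R$ equals $|a|^2$ on $\R$ for an entire $a$ of exponential type at most $1$.

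Apply this to $1-\delta^2F^2$ and write $a=a_1+ia_2$ with entire $a_1,a_2$ that are real on $\R$. Then $a_1^2+a_2^2=1-\delta^2F^2$. Both $a_j$ have type at most $1$ and are bounded by $1$ on $\R$, so $|a_j(z)|\le e^{|\im z|}$. Let $F_1,\dots,F_4$ be the four functions
\[
 1-2\delta^2F^2\pm2\sqrt2\,\delta Fa_j,\qquad j=1,2 .
\]
They are real on $\R$ and satisfy
\begin{align}\label{Unity}
 \frac14\sum_{k=1}^4F_k^2=(1-2\delta^2F^2)^2+4\delta^2F^2(1-\delta^2F^2)=1 .
\end{align}
Put $H_k(z):=F_k(z^2)-1$. Then $H_k/(5\delta)$ satisfies \eqref{HBound}. The function $\tau\mapsto H_k(i\tau)$ is real, even and integrable, so $H_k(\partial)$ is convolution with a real, bounded, continuous function $\beta_k$. Define
\[
 \pi_{k,x}(y):=g_y(x)+H_k(\partial)g_y(x)=\varphi(x)\varphi(y-x)+\int_\R\beta_k(x-v)\varphi(v)\varphi(y-v)\de v .
\]
Lemma \ref{Lem.Multiplier} gives $\frac12g_y(x)\le\pi_{k,x}(y)\le\frac32g_y(x)$. As a function of $x$, $\pi_{k,x}(y)$ has Fourier transform $F_k(-\tau^2)\hat g_y(\tau)$. Plancherel's theorem and \eqref{Unity} therefore give
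\begin{align}\label{SameGram}
 \frac14\sum_{k=1}^4\int_\R\pi_{k,x}(y)\,\pi_{k,x}(y')\de x=\int_\R g_y(x)\,g_{y'}(x)\de x .
\end{align}

\emph{Step 3: the model.} Put $m_{k,x}:=\int\pi_{k,x}(y)\de y$, which is positive and at most $C\varphi(x)$. Let $\XX$ take values $(k,x)\in\{1,\dots,4\}\times\R$ with density proportional to $m_{k,x}^2$. Given $\XX=(k,x)$, let $Y$ have density $\pi_{k,x}/m_{k,x}$. By \eqref{Gram} and \eqref{SameGram}, $(Y,Y')\eqd(S+\eps,S+\eps')$. Mapping the four lines onto disjoint intervals makes $\XX$ one-dimensional.

\emph{Step 4: the noise is not additive.} Suppose that $Y=f(\XX)+\eps^*$ with $\eps^*$ independent of $\XX$. Both summands have all exponential moments because $Y$ does. Applying $\partial_s\partial_t$ to $\log\E e^{sY+tY'}$ shows that the cumulant generating functions of $f(\XX)$ and $S$ have the same second derivative. So their laws differ by a translation, and the same is then true of $\eps^*$ and $\eps$. Consequently, for each $k$ and almost every $x$, the function $\pi_{k,x}$ is a multiple of a translate of $\varphi$.

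On the other hand, $\pi_{k,x}=\varphi*\nu$ for the finite signed measure
\[
 \nu(\mathrm{d}v):=\varphi(x)\,\delta_x(\mathrm{d}v)+\beta_k(x-v)\varphi(v)\de v ,
\]
where $\delta_x$ is the point mass at $x$. Since $\hat\varphi$ is entire and not identically zero, convolution with $\varphi$ is injective. So $\nu$ is a multiple of a point mass, which forces $\beta_k=0$ and thus $F_k\equiv1$. Averaging over $k$ gives $1-2\delta^2F^2\equiv1$, contradicting $F\not\equiv0$.
\end{proof}

\section{Characterizing additive noise by more than two copies}\label{Sec.Copies}

When the Markov product is not enough, further copies may help. Let $Y_1,\dots,Y_m$ be conditionally independent copies of $Y$ given $\XX$. They have \emph{additive form} if they are distributed like $(S+\eps_1,\dots,S+\eps_m)$, where the $\eps_j$ are i.i.d.\ and independent of $S$. For $\alpha>0$ let $m(\alpha)$ be the least $m\ge2$ such that additive form of $m$ copies implies additive noise for all $(\XX,Y)$ with
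\[
 \E\exp(c|Y|^\alpha)<\infty\quad\text{for some }c>0 .
\]
We put $m(\alpha)=\infty$ if there is no such $m$. Our arguments for four copies and for $\alpha<1$ adapt known ideas on higher order autocorrelations; see \cite{YI}.

\begin{theorem}[Number of copies]\label{Thm.Copies}
The following hold:
\begin{enumerate}
\item[(a)] $m(\alpha)=2$ for $\alpha\ge2$.
\item[(b)] $m(\alpha)=3$ for $3/2<\alpha<2$.
\item[(c)] $m(\alpha)\in\{3,4\}$ for $1<\alpha\le3/2$, and $m(1)=4$.
\item[(d)] $m(\alpha)=\infty$ for $0<\alpha<1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem \ref{Thm.Main} gives (a), and Theorem \ref{Thm.Sharp} gives $m(\alpha)\ge3$ for $1<\alpha<2$. Examples \ref{Ex.Laplace} and \ref{Ex.Band} below give $m(1)\ge4$ and (d). Two upper bounds are left.

\emph{Three copies suffice for $3/2<\alpha<2$.} Put $\sigma:=\alpha/(\alpha-1)<3$. By Young's inequality, $\log\E e^{t|Y|}\le C(1+t^\sigma)$ for $t\ge0$, and the same holds for the independent summands $S$ and $\eps_1$. Let $B(z):=\E e^{z\eps_1}$. By Step 1 in the proof of Theorem \ref{Thm.Lossless}, $q(z)=\E(e^{zY}|\XX)/B(z)$ is almost surely entire. By \eqref{qBounds} and the Borel--Cantelli lemma, its order is at most $\sigma$. With $\zeta:=e^{2\pi i/3}$ and $D\in\sigma(\XX)$, put
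\[
 Q_D(z):=\E\big(\mathbf 1_D\,q(z)q(\zeta z)q(\zeta^2z)\big).
\]
On a circle $|z|=r$ without zeros of $B$, and hence inside it, the integrand is bounded by a constant times the integrable variable $\E(e^{r|Y|}|\XX)^3$. So $Q_D$ is entire. Its product with $B(z)B(\zeta z)B(\zeta^2z)$ is bounded in modulus by $\E e^{3|z||Y|}$. Thus $Q_D$ is an entire quotient of two entire functions of order at most $\sigma$, and so it has order at most $\sigma$.

Since $1+\zeta+\zeta^2=0$, the additive form of three copies gives $Q_D+Q_{D^c}=1$. For real $z$ the product $q(z)q(\zeta z)q(\zeta^2z)=q(z)|q(\zeta z)|^2$ is nonnegative. As $Q_D(\zeta z)=Q_D(z)$, we get $0\le Q_D\le1$ on six rays that bound sectors of opening $\pi/3$. Because $\sigma<3$, the Phragm\'en--Lindel\"of principle shows that $Q_D$ is bounded, hence equal to $\PP(D)$. Therefore $q(z)q(\zeta z)q(\zeta^2z)\equiv1$ almost surely.

In particular $q$ has no zeros, and Hadamard's theorem gives $q(z)=\exp(c_1z+c_2z^2)$ with real random $c_1,c_2$. Evaluating $\E(q(z)q(-z))=1$ at $z=1$ and $z=i$ gives $\E\cosh(2c_2)=1$. So $c_2=0$ almost surely, and additive noise follows as in Theorem \ref{Thm.Lossless}.

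\emph{Four copies suffice for $\alpha\ge1$.} Let $\chi_\XX(t):=\E(e^{itY}|\XX)$, and let $\chi_\eps$ be the characteristic function of $\eps_1$. Both are analytic in a strip around $\R$, the former almost surely. The additive form of four copies gives $\E|\chi_\XX(t)|^2=|\chi_\eps(t)|^2$ and $\E|\chi_\XX(t)|^4=|\chi_\eps(t)|^4$. Hence $|\chi_\XX|=|\chi_\eps|$ almost surely.

Near the origin, $v:=\chi_\XX/\chi_\eps$ is thus continuous and of modulus one, and $\E\big(v(s)v(t)\overline{v(s+t)}\big)=1$. So, almost surely, $v(s+t)=v(s)v(t)$ for all small $s,t$. It follows that $v(t)=e^{itf(\XX)}$ near the origin, with $f(\XX):=-iv'(0)$. By analyticity, $\chi_\XX(t)=e^{itf(\XX)}\chi_\eps(t)$ for all $t$, which is \eqref{AN}.
\end{proof}

We do not know which of the two values in (c) is correct for $1<\alpha\le3/2$. We close with the two examples used in the proof.

\begin{example}[Three copies do not suffice for exponential tails]\label{Ex.Laplace}
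Let $g_\pm(y):=\frac12e^{-|y\mp1/4|}$, and put $\bar g:=(g_++g_-)/2$ and $d:=(g_+-g_-)/2$. Then $|d|\le\bar g/4$. Give $Y$ the conditional density $\bar g+Xd$, where $|X|\le4$. The law of three copies depends only on the first three moments of $X$.

If $X$ is a fair sign, the model has additive Laplace noise. If $X$ is uniform on $[-\sqrt3,\sqrt3]$, the first three moments are the same, so three copies have additive form. Yet $\Var(Y|X)=2+(1-X^2)/16$ is then not constant, so the noise is not additive.
\end{example}

\begin{example}[No finite number of copies suffices for stretched exponential tails]\label{Ex.Band}
Fix $0<\alpha<1$ and $m\ge2$. Take $F$ from Lemma \ref{Lem.Ingham} with $\omega(v)=v^\alpha$, and let $g$ be the density proportional to $F(y/2)^2$. It is even and $O(e^{-|y|^\alpha})$. By the Paley--Wiener theorem, $\hat g$ vanishes outside $[-1,1]$. With $N:=m+2$, the functions
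\[
 g_\theta(y):=g(y)\,(1+\theta\cos Ny),\qquad\theta=\pm1,
\]
are distinct even densities. In particular, they are not translates of each other.

Let $S$ have density $g$ and let the $\eps_j$ have density $g_\theta$. The characteristic function of $(S+\eps_1,\dots,S+\eps_m)$ is
\[
 \hat g(t_1+\dots+t_m)\sum_{k\in\{-1,0,1\}^m}\ \prod_{j=1}^m\Big(\frac\theta2\Big)^{|k_j|}\hat g(t_j-k_jN).
\]
The contribution of $k$ vanishes unless $N|\sum_jk_j|\le m+1$, that is, unless $\sum_jk_j=0$. In that case $\sum_j|k_j|$ is even, so the law does not depend on $\theta$.

Now let $\theta$ be a fair sign independent of $S$, put $\XX:=(S,\theta)$, and give $Y$ the conditional density $g_\theta(y-S)$. Then $\E\exp(\frac12|Y|^\alpha)<\infty$, and $m$ copies of $Y$ have additive form. The conditional distributions are not translates of a single law, so $(\XX,Y)$ does not have additive noise.
\end{example}

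\end{document}
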